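\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\map}{\mathrm{MAP}}
\newcommand{\Sum}{\operatorname{sum}}
\newcommand{\Prod}{\operatorname{prod}}
\newcommand{\Avg}{\operatorname{avg}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\title{The Decidability of GFODD Simplification\\ without a Bound on Model Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized First Order Decision Diagrams (GFODD) replace the quantifier prefix of a formula by a list of numerical aggregation operators. Hescott and Khardon analyzed their equivalence and edge removal problems under a given bound on the number of objects, and observed that no bound is needed when every operator is $\max$. We ask for exactly which lists the bound can be dropped, so that the problems are decidable over all finite interpretations. Equality atoms are allowed and the signature is part of the input. For edge removal we classify all lists over $\min$, $\max$, sum, average and product. For equivalence we classify all lists without product, for predicates of arity at most two. Reading average as sum, equivalence is decidable exactly for $\Sum^*\max^*$, $\Sum^*\max\min^{\le2}$ and their duals. In logical terms, for such signatures one can decide whether two $\exists\forall\forall$ formulas, with any number of free variables, have the same number of answers in every finite structure. On the other hand, both problems are undecidable for the two-variable list $\max\Avg$, and for $\min\Prod$ edge removal is decidable while equivalence is not.
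\end{abstract}

\section{Introduction}

The classical decision problem asks which quantifier prefixes make first order logic decidable, and its answer is a short table \cite{BGG}. When formulas take numerical values, quantifiers become aggregation operators such as $\max$, $\min$ and sum, and the basic question is whether two expressions define the same function. This paper works out the corresponding tables for two forms of that question.

Our motivation comes from first order decision diagrams (FODD) \cite{WJK} and their generalization, GFODD \cite{JKK}, which represent value functions in relational planning. Planners keep these diagrams small by deleting edges that do not affect the value. Hescott and Khardon \cite{HK} formalized this step as the problems Edge Removal and Equivalence. Since both are undecidable in general, they added to the input a bound $N$ on the number of objects. They then proved that both problems are $\Pi^p_{k+1}$-complete for $k$ alternating blocks of $\min$ and $\max$. They also showed that FODDs, which use only $\max$, do not need the bound.

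A relational value function is meant to serve for any number of objects. It is therefore natural to ask {\em which other aggregation lists do not need the bound}. The classical table does not answer this, for two reasons. First, a difference between two diagrams with the same list is expressed by a prefix and its dual together. Second, sums can agree although their terms do not. For example, under $\Sum_x\Sum_{x'}\max_y\min_z$ the two $0/1$ expressions
\[
[\,x=x'\wedge(R(x,z)\leftrightarrow z=y)\,]
\qquad\mbox{and}\qquad
[\,R(x,z)\leftrightarrow z=x'\,]
\]
both count the objects with exactly one successor, but they count them at different pairs $(x,x')$.

We describe lists by regular expressions, outermost operator first, and we read average as sum. Equality is allowed and the signature is part of the input. Over all finite interpretations we prove the following.

\medskip
(1) For lists over $\min,\max,\Sum,\Prod$, Edge Removal is decidable exactly for
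\[
\begin{array}{c}
\Sum^*\max^*,\qquad \Sum^*\{\min,\Prod\}^*,\qquad \Sum^*\Prod\Sum^*\max^{\le2},\\[3pt]
\Sum^*\max\min^{\le2},\qquad \Sum^*\min\max^{\le2}.
\end{array}
\]

(2) For lists over $\min,\max,\Sum$ and predicates of arity at most two, Equivalence is decidable exactly for
\[
\textstyle\Sum^*\max^*,\qquad \Sum^*\min^*,\qquad \Sum^*\max\min^{\le2},\qquad \Sum^*\min\max^{\le2}.
\]
For the first two families a polynomial $N$ suffices. The arity restriction is used only for $\Sum^*\max\min\min$ and its dual.

(3) For the list $\min\Prod$, Edge Removal is decidable and Equivalence is undecidable.
\medskip

The positive results allow constants. The negative results hold for sorted diagrams without constants over unary and binary predicates.

The main positive result is the case of (2) in which $\max$ and $\min$ alternate below the sums. The closest earlier work is in database theory. Cohen, Nutt and Sagiv \cite{CNS} decide equivalence of queries with negation under a single aggregation operator. Equality of answer counts is decidable for conjunctive queries with existential variables \cite{Cohen09,CM}, and Cohen \cite{Cohen26} recently bounded the size of counterexamples for such queries, including some classes with comparisons. These queries have no quantifier alternation. The arguments of \cite{Cohen09,Cohen26} duplicate objects and compare polynomials in the numbers of copies. We also duplicate objects, but as the example shows, our formulas can say that an object is unique. The difficulty is to prove that, although there are many tuples and each can forbid the duplication of different objects, all but boundedly many objects of some counterexample can be duplicated.

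The main negative result concerns $\max_x\Sum_y$. Two-variable logic with arithmetic on counts is known to be undecidable \cite{BOPT}, while it is decidable if local and global counts are not mixed \cite{BLPT}. We follow \cite{BOPT} in encoding Hilbert's tenth problem by the sizes of sets. Our setting is more limited, because it offers just one linear inequality per object and no logical side conditions.

These results bear on the model checking reductions of \cite{JKK}, which test a simplification on a finite set of examples. For the decidable lists, a set of examples that makes the test exact can be computed from the two diagrams. For the undecidable lists this is impossible. The latter include $\max\Avg$, the simplest list that combines the two operators used by the planner of \cite{JKTRF}.

Section~\ref{sec:prelim} defines the problems. Section~\ref{sec:edge} treats Edge Removal and contains all the reductions. Section~\ref{sec:equiv} treats Equivalence, and Section~\ref{sec:disc} lists the cases that remain open.

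\section{GFODDs and their Unbounded Problems}
\label{sec:prelim}

\subsection{Syntax and Semantics}

We use the definitions of \cite{JKK,HK}. A signature has finitely many predicates and constants, and atoms include equalities. An {\em interpretation} is a finite nonempty structure. A diagram is a rooted acyclic graph whose internal nodes test atoms and whose leaves carry nonnegative rationals. It is {\em sorted} if the atoms along every path increase, first by a chosen order on the predicates and equality, and then lexicographically by arguments.

A GFODD $B$ is a diagram together with an {\em aggregation list} $V$, which orders the variables and assigns an operator to each. In an interpretation $I$, every valuation of the variables leads to a leaf. Aggregating the leaf values over the objects of $I$, from the last variable to the first, gives $\map_B(I)$. A list {\em contains} another if the latter is a subsequence of it, not necessarily a contiguous one.

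An {\em open expression} is a nonnegative rational function of the truth values of finitely many atoms. Every open expression is computed by a sorted decision tree. We write $[\alpha]$ for the $0/1$ value of a formula $\alpha$. Conditions on the leaf reached, such as $B\ge v$, are open (quantifier-free) formulas in the atoms of $B$.

All five operators are monotone on nonnegative numbers. They are also {\em homogeneous}: multiplying all $n$ arguments by $r>0$ multiplies the result by $r$ or by $r^n$. Replacing average by sum therefore changes $\map_B(I)$ by a positive factor that depends only on $V$ and $|I|$. This does not affect whether two diagrams agree, and from now on we omit average.

\subsection{Computational Problems}

\begin{definition}[Equivalence]
Given diagrams $B_1,B_2$ with a common aggregation list: answer Yes iff $\map_{B_1}(I)=\map_{B_2}(I)$ on every finite $I$.
\end{definition}

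\begin{definition}[Edge Removal]
The special case of Equivalence in which $B_2$ results from $B_1$ by redirecting a single edge to a leaf with value $0$.
\end{definition}

Each problem is decidable on a class of inputs iff one can compute from an input a number $N$ such that agreement up to $N$ objects implies agreement everywhere. Given $N$ we can check all small interpretations, and given the answer No we can search for a counterexample.

\subsection{Facts from Logic}

We use three classical results.
\begin{itemize}
\item[(F1)] A satisfiable $\exists^*\forall^*$ sentence, with equality and constants, has a model whose size is at most the number of existential variables and constants, or one if there are none \cite{BGG}.
\item[(F2)] Finite satisfiability is undecidable for sentences with prefix $\forall\exists\forall$ (the Kahr class), and for sentences with equality and prefix $\forall\forall\exists$ (the Goldfarb class). Both hold over unary and binary predicates without constants \cite{Goldfarb}, \cite[Chapters 3 and 4]{BGG}.
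\item[(F3)] Solvability of integer polynomial equations in the natural numbers is undecidable \cite{Mat}.
\end{itemize}

The {\em type} of an object $u$ over a set $A$ of objects is the set of atoms in one variable, with parameters from $A$ and including equalities, that $u$ satisfies. The number of types is computably bounded in terms of $|A|$ and the signature. Logarithms are to base two.

\section{The Decidability of Edge Removal}
\label{sec:edge}

Removing an edge can only lower the value of a valuation, so changes cannot cancel. For the decidable lists this lets us describe a counterexample in first order logic. The resulting sentences are not all covered by the decidable prefix classes with equality, and we first show that they have small models. The proof adapts the construction with kings and three levels that Gr\"adel, Kolaitis and Vardi gave for two-variable logic \cite{GKV}.

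\begin{lemma}
\label{lem:small}
Let $\chi$ be the existential closure of a positive Boolean combination of formulas with prefixes in $\exists^*\forall\forall$ and $\exists^*\forall\exists^*$. Equality, constants and all arities are allowed. From $\chi$ one can compute $N$ such that $\chi$, if satisfiable, has a model with at most $N$ objects.
\end{lemma}
\begin{proof}
By distributing disjunctions and moving existential quantifiers outward, it suffices to treat
\[
\exists\vx\,\Big(\forall z\forall z'\,\alpha\ \wedge\ \bigwedge_j\forall y\exists\vz\,\beta_j\Big)
\]
with $\alpha,\beta_j$ open and $\vx$ nonempty. Fix a model $I$ and values for $\vx$. Let $P$ consist of these values and the objects named by constants. A {\em king} is an object whose type over $P$ is shared by no other object. The set $K$ of kings contains $P$. Choose a set $R$ with one representative of each type over $K$ that occurs in $I$, so that $K\subseteq R$. For each $r\in R$ choose witnesses $\vz$ for every $\beta_j$ at $y=r$, and let $W(r)$ be the set of those witnesses outside $K\cup\{r\}$. The sizes of $K$, $R$ and $W(r)$ are computably bounded.

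The new model consists of $K$ and, for each {\em level} $i\in\mathbb Z_3$ and each $r\in R$, a fresh copy $W_i(r)$ of $W(r)$. Each new object has an {\em original} in $I$, which is not a king. We define the predicates by declaring the following maps to be isomorphisms of induced substructures. Each map fixes the kings in its domain.
\begin{enumerate}
\item For all $i$ and $r$, the copying map $K\cup W(r)\to K\cup W_i(r)$.
\item For each new object $e$, at level $i$ say, let $r$ represent the type of its original over $K$. Take the map $K\cup\{r\}\cup W(r)\to K\cup\{e\}\cup W_{i+1}(r)$ that sends $r$ to $e$ and copies $W(r)$.
\item For each set $\{e,e'\}$ of two new objects that lies in no image from rules 1 and 2, choose distinct $u,u'\in I$ having the types over $P$ of their originals. This is possible because the originals are not kings. Take the map $P\cup\{u,u'\}\to P\cup\{e,e'\}$.
\end{enumerate}
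All other atoms are false.

To check consistency, consider the set of new objects occurring in a ground atom. If it is empty, every rule copies the value from $I$. If it is a singleton, every rule follows the type of its original. If it is larger and lies within one $W_i(r)$, rules 1 and 2 both copy from $K\cup W(r)$. Any other set covered by rule 2 meets exactly two levels $i$ and $i+1$. There are three levels, so the set determines $i$, and $e$ is its only member at level $i$. Thus only one instance of rule 2 applies. Finally, rule 3 handles each remaining pair once.

Every pair of objects in the new model is isomorphic over $P$ to a pair in $I$, so $\alpha$ holds everywhere. Kings obtain their witnesses from rule 1, and new objects obtain theirs from rule 2.
\end{proof}

\begin{theorem}
\label{thm:edge-dec}
Edge Removal is decidable, with constants and arbitrary arities, for all lists in the following families:
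\[
\begin{array}{lll}
\mbox{\rm(E1)}\ \Sum^*\max^*, & \mbox{\rm(E2)}\ \Sum^*\{\min,\Prod\}^*, & \mbox{\rm(E3)}\ \Sum^*\max\min^{\le2},\\[3pt]
\mbox{\rm(E4)}\ \Sum^*\min\max^{\le2}, & \mbox{\rm(E5)}\ \Sum^*\Prod\Sum^*\max^{\le2}. &
\end{array}
\]
\end{theorem}
\begin{proof}
On each valuation, $B_2$ either agrees with $B_1$ or is $0$. Hence each partial aggregate of $B_2$ is at most that of $B_1$. It follows that two corresponding sums differ iff some term differs. Two corresponding products differ iff some factor differs and all the factors for $B_1$ are positive. In particular, the diagrams differ on $I$ iff their inner values differ for some values of the leading sum variables. We express this last condition by a formula, and then quantify these variables existentially.

Suppose that the rest of the list uses only $\max$ and $\min$, and let $Q$ be the corresponding quantifier prefix. The inner values differ iff
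\[
\bigvee_v\ \big(Q\,(B_1\ge v)\ \wedge\ \neg Q\,(B_2\ge v)\big),
\]
where $v$ ranges over the leaf values. For (E1) this is covered by (F1). For (E3) and (E4) it is covered by Lemma~\ref{lem:small}.

For (E2), an inner value is $0$ iff some valuation of the inner variables $\vy$ reaches $0$. The condition is therefore $\forall\vy\,(B_1>0)\wedge\exists\vy\,(B_2=0)$, and (F1) applies.

For (E5), write the rest of the list as $\Prod_y\Sum_{\vu}\max_{\vz}$ with $|\vz|\le2$. The condition is
\[
\forall y\exists\vu\exists\vz\,(B_1>0)\ \wedge\ \bigvee_v\exists y\exists\vu\,\big(\exists\vz\,(B_1\ge v)\wedge\forall\vz\,(B_2<v)\big),
\]
and Lemma~\ref{lem:small} applies.
\end{proof}

We turn to hardness, and deal first with node ordering and the single edge. A {\em cut} is a pair $(f,\theta)$ of an open expression and an open formula such that $f$ has one fixed value wherever $\theta$ holds. Our cuts use only equality and unary and binary predicates. A list is {\em hard} if it is undecidable, given a cut, whether $f$ and $f\cdot[\neg\theta]$ are equivalent under that list.

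\begin{lemma}
\label{lem:pad}
If $V$ contains a hard list, then Edge Removal for $V$ is undecidable, even for sorted diagrams without constants over unary and binary predicates.
\end{lemma}
\begin{proof}
We first show that inserting a new variable $z$ into a hard list leaves it hard. Let $n=|I|$. If the operator of $z$ is $\min$, $\max$ or $\Sum$, keep the cut. The partial aggregates at $z$ are unchanged or multiplied by $n$. If the operator is $\Prod$ and $z$ comes first, keep the cut again. Both values are raised to the power $n$. Otherwise let $x$ be the first variable. Replace $f$ by ``if $z=x$ then $f$ else $1$'' and $\theta$ by $\theta\wedge z=x$. Each $z\neq x$ then contributes a positive factor that depends only on $n$ and the list. By homogeneity, agreement on $I$ is unaffected in every case. Hence $V$ is hard.

Now let $(f,\theta)$ be a cut. Place equality last in the predicate order and let $x$ be the last variable in the variable order. Then $x=x$ is the last atom, and since it is always true we may assume that $f$ and $\theta$ do not mention it. Build the complete sorted decision tree for $f$ over the atoms of $f$ and $\theta$. Send every branch on which $\theta$ holds to one new node labeled $x=x$. The true edge of this node leads to the fixed value of $f$ on $\theta$, and its false edge leads to $0$. This sorted diagram computes $f$, and redirecting that true edge to $0$ gives $f\cdot[\neg\theta]$. If $\theta$ holds on no branch, we output a fixed Yes instance instead.
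\end{proof}

In what follows, each occurrence of $\mathsf U$ stands for either $\min$ or $\Prod$, and each occurrence of $\mathsf X$ for either $\max$ or $\Sum$.

\begin{theorem}
\label{thm:logic}
The following lists are hard:
\[
\mathsf{UUX},\quad \mathsf{UXU},\quad \max\max\min,\quad \max\min\max,\quad \mathsf U\max\max\max,\quad \max\min\min\min.
\]
\end{theorem}
\begin{proof}
We reduce from (F2). Let $\alpha$ be the open part of the given sentence. The aggregate of $[\alpha]$ is positive iff the sentence obtained by reading $\mathsf U$ as $\forall$ and $\mathsf X$ as $\exists$ is true.

For $\mathsf{UUX}$ and $\mathsf{UXU}$ use the cut $([\alpha],\alpha)$, whose second expression is $0$. For the next two lists use $(1,\alpha)$, whose second expression is $[\neg\alpha]$. In each case the two values differ exactly on the models of $\forall\forall\exists\,\alpha$ or $\forall\exists\forall\,\alpha$, respectively.

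For the last two lists, name the variables $x,y_1,y_2,y_3$. Take a new binary predicate $E$ and put
\[
\beta=\big(E(y_1,y_2)\rightarrow\alpha(y_1,y_2,y_3)\big),\qquad \theta=\beta\wedge E(x,y_1).
\]
The sentence $\chi=\forall\vy\,\beta\wedge\forall x\exists y_1E(x,y_1)$ has a finite model iff $\forall\exists\forall\,\alpha$ has one. Under $\mathsf U\max\max\max$ take $f=[\neg\beta\vee E(x,y_1)]$, so that the second expression is $[\neg\beta]$. Under $\max\min\min\min$ take $f=[\beta]$, so that the second expression is $[\beta\wedge\neg E(x,y_1)]$. In both cases all aggregates lie in $\{0,1\}$, and the first value exceeds the second exactly when $\chi$ holds.
\end{proof}

The remaining hard lists have just two variables. Comparing two maxima of sums lets us require only that one sum per object is nonnegative. We arrange for the total of these sums to be at most zero, which turns all the inequalities into equations.

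\begin{theorem}
\label{thm:h10}
The lists $\max\Sum$, $\min\Sum$ and $\max\Prod$ are hard. The cuts need only equality, unary predicates and one binary predicate.
\end{theorem}
\begin{proof}
We reduce from the following problem. The unknowns are $o$ and $x_i,y_i,z_i,z_i'$ for $i\le r$, and they range over the natural numbers. We are given homogeneous integer linear forms $\ell_1,\ldots,\ell_s$ that include every $z_i'-z_i$. The question is whether the system
\begin{equation}
\label{eq:system}
o=1,\qquad x_iy_i=z_i\quad(i\le r),\qquad \ell_j=0\quad(j\le s)
\end{equation}
has a solution. Any polynomial equation can be put in this form. Give each original unknown and each multiplication its own index $i$, connect them by linear equations, and use $o$ for constant terms. By (F3) the problem is undecidable.

\paragraph{The construction:}
Each object has exactly one {\em kind}. There are {\em working} kinds $O,X_i,Y_i,Z_i,Z_i'$, whose sizes give values to the unknowns, and two further kinds, {\em starter} and {\em flag}. Every kind except flag has a unary predicate. The kind of an object is given by the first of these predicates that holds of it, and is flag if none does. There is also one binary predicate $G$.

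Let $t(u,v)=1$, read as ``$u$ receives a unit from $v$'', in these three cases:
\[
u\in X_i,\ v\in Y_i;\qquad u\in Z_i,\ v\in X_i,\ G(u,v);\qquad u\in Y_i,\ v\in Z_i',\ G(u,v).
\]
Otherwise $t(u,v)=0$. Let $\delta(u)$ be $-1$ on the kinds $Z_i$, $+1$ on the kinds $Z'_i$, and $0$ elsewhere. For a working object $u$, let $\ell_j(u)$ be the coefficient in $\ell_j$ of the unknown belonging to its kind. For working $u,v$ define
\[
b(u,v)=t(u,v)-t(v,u)+[u=v]\,\delta(u)-[u\ne v\wedge u,v\in O]-2\sum_j\ell_j(u)\ell_j(v).
\]
The {\em balance} of $u$ is the sum of $b(u,v)$ over all working $v$.

\medskip\noindent
{\bf Claim.} System (\ref{eq:system}) is solvable iff some interpretation has an object of kind $O$ and no negative balance.
\medskip

Given a solution, take kinds of the prescribed sizes, with $Z_i$ and $Z_i'$ two copies of $X_i\times Y_i$. Choose $G$ so that $(u,v)\in Z_i$ receives from $u$ alone, and $(u,v)\in Z_i'$ gives to $v$ alone. The terms involving $\ell_j$ sum to zero in every balance. An object of $X_i$ receives and gives $y_i$ units, and an object of $Y_i$ receives and gives $x_i$ units. On $Z_i$ and $Z'_i$ the single transfer is offset by $\delta$. Thus every balance is zero.

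Conversely, let $\lambda_j$ be the value of $\ell_j$ at the sizes of the kinds. Transfers cancel in the total of all balances, which is therefore
\[
\sum_i(z_i'-z_i)-o(o-1)-2\sum_j\lambda_j^2\ \le\ -o(o-1)-\sum_j\lambda_j^2.
\]
The inequality holds because the integers $z_i'-z_i$ occur among the $\lambda_j$. If $o\ge1$ and no balance is negative, then $o=1$, every $\lambda_j$ is zero, and every balance is zero. Adding the balances over $X_i\cup Z_i$ now gives $x_iy_i-z_i=0$. This proves the claim.

\paragraph{Turning the construction into a cut:}
Let $w(u,v)$ be $b(u,v)+[u=v]$ if both objects are working, $1$ if $u$ is a starter and $v\in O$, and $0$ otherwise. The row sum $\sum_vw(u,v)$ is the balance plus one for a working object, $o$ for a starter, and $0$ for a flag. Let $\sigma$ be the least row sum of an object that is not a flag. Call an interpretation {\em good} if it has a flag and a starter and $\sigma>0$. Balances are integers, so by the claim a good interpretation exists iff (\ref{eq:system}) is solvable.

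Let $\theta(x,y)$ say that $x$ is a flag and $y$ is a starter. Let $M$ be an integer exceeding every value of $|w|$. Without both a flag and a starter, $\theta$ never holds and a cut changes nothing. Otherwise let $n=|I|$ and let $n_S\geq1$ be the number of starters. We choose $f$ as follows.
\begin{itemize}
\item For $\max_x\Sum_y$ take $f=M-w$. The two values are $Mn-\min(0,\sigma)$ and $Mn-\min(Mn_S,\sigma)$.
\item For $\max_x\Prod_y$ take $f=2^{M-w}$. The two values are $2^{Mn-\min(0,\sigma)}$ and $2^{Mn-\sigma}$.
\item For $\min_x\Sum_y$ take $f=w+M\,[y\mbox{ is not a starter}]+[\theta]$. This is nonnegative because $w=0$ when $y$ is a starter. The two values are $M(n-n_S)+\min(n_S,\sigma)$ and $M(n-n_S)+\min(0,\sigma)$.
\end{itemize}
In each case $f$ is constant on $\theta$, and the values differ iff the interpretation is good.
\end{proof}

\begin{theorem}
\label{thm:edge}
For a list over $\min,\max,\Sum,\Prod$, Edge Removal is decidable iff the list belongs to one of {\rm(E1)--(E5)}. For all other lists it is undecidable even for sorted diagrams without constants over unary and binary predicates.
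\end{theorem}
\begin{proof}
By Theorem~\ref{thm:edge-dec} and Lemma~\ref{lem:pad}, it suffices to show that a list containing none of the lists in Theorems~\ref{thm:logic} and~\ref{thm:h10} belongs to (E1)--(E5). Delete its leading sums. If nothing remains, it is in (E1).

Suppose that the remainder starts with $\max$. Then it has no $\Sum$ or $\Prod$. If it has no $\min$, we are in (E1). Otherwise the first $\min$ is in second position, no $\max$ follows it, and there are at most two occurrences of $\min$. This is (E3).

Suppose that the remainder starts with $\mathsf U$. If it has no $\mathsf X$, we are in (E2). Otherwise, since $\mathsf{UUX}$ and $\mathsf{UXU}$ are excluded, it lies in $\mathsf U\mathsf X^*$. The sums precede the maxima, there are at most two maxima, and there is no sum if $\mathsf U=\min$. This is (E4) or (E5).
\end{proof}

In \cite{HK} the two problems have the same complexity throughout. With product and no bound on model size they separate.

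\begin{corollary}
\label{cor:sep}
For $\min\Prod$, Edge Removal is decidable and Equivalence is undecidable.
\end{corollary}
\begin{proof}
The list is in (E2). For Equivalence, take the two expressions constructed for $\min\Sum$ in Theorem~\ref{thm:h10} and replace each value $v$ by $2^v$. The aggregates under $\min\Prod$ are $2$ raised to the original aggregates.
\end{proof}

\section{The Decidability of Equivalence}
\label{sec:equiv}

We now consider lists without product. Equivalence inherits the negative results of Section~\ref{sec:edge}. The remaining lists consist of $d\ge0$ sums followed by $\max$ and $\min$ operators, and for them we must account for cancellation in the sums.

Let $Q$ be the quantifier prefix corresponding to the operators after the sums. Let $v_1<\cdots<v_h$ be the positive leaf values of the two diagrams, and put $v_0=0$. The inner value of $B_i$ is
\[
\sum_{j}(v_j-v_{j-1})\,[\,Q\,(B_i\ge v_j)\,].
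\]
After clearing denominators, $\map_{B_1}-\map_{B_2}$ is thus a {\em counting expression}
\begin{equation}
\label{eq:count}
F(I)=\sum_{j=1}^m\mu_j\cdot\#\{\va\in I^d: I\models\varphi_j(\va)\},
\end{equation}
where $m=2h$, the $\mu_j$ are integers, and the $\varphi_j$ have prefix $Q$ and use only atoms of the diagrams. If $Q$ starts with $\forall$, write $[\varphi]=1-[\neg\varphi]$. The constant terms from $B_1$ and $B_2$ cancel. It is therefore enough to decide whether $F$ vanishes identically when the prefix is $\exists^*$ or $\exists\forall\forall$.

In both cases we take a minimal counterexample and modify a set $D$ of its objects, in such a way that every nonempty $D$ destroys the counterexample. The next lemma shows that the polynomially many tuples in (\ref{eq:count}) cannot produce this behavior on a large set. Its proof encodes paths in a decision tree, as in Razborov's proof of the switching lemma (see \cite{Beame}).

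Call $g:2^W\to\{0,1\}$ {\em $k$-narrow} if there is a family of subsets of $W$, each of size at most $k$, such that $g(D)=1$ iff $D$ is disjoint from some member of the family.

\begin{lemma}
\label{lem:narrow}
Let $k\ge1$, and suppose that a linear combination of $M$ $k$-narrow functions on $2^W$ is nonzero at $\emptyset$ and zero at every other set. Then $|W|<4k(\log M+2)$.
\end{lemma}
\begin{proof}
Rounding down, we may assume that $k$ is an integer. Put $t=\lfloor\log M\rfloor+1$ and $s=(t+1)k$. It suffices to rule out $|W|\ge4s$, so suppose that this holds. Write $\hat g(A)=\sum_{D\subseteq A}(-1)^{|D|}g(D)$. For the linear combination, this sum equals the value at $\emptyset$ for every $A$. Hence each $A\subseteq W$ has $\hat g(A)\ne0$ for one of the $M$ functions $g$. We count the sets $A$ of size $t$ that one $g$ can serve.

Evaluate $g(D)$ by the following decision tree. Take the first member of the family that has no element already found to be in $D$, and reject if there is none. Query its unqueried elements in a fixed order. Accept if none is in $D$, and otherwise repeat. Every round but the last finds a new element of $D$, so a path with $i$ positive answers has length at most $(i+1)k$.

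The function $g$ is the sum, over accepting paths, of $[\,D^+\subseteq D\mbox{ and }D^-\cap D=\emptyset\,]$, where $D^+$ and $D^-$ are the elements with positive and negative answers on the path. Such a term contributes to $\hat g(A)$ only if $D^+\subseteq A\subseteq D^+\cup D^-$. In that case the path has length at most $s$. Record the $t$ positions at which elements of $A$ are queried, together with the answers there. All other answers are negative, so the record lets us follow the path and recover $A$. Thus $g$ serves at most $2^t\binom st$ sets, and
\[
\binom{|W|}{t}\ \le\ M\,2^t\binom st\ <\ 4^t\binom st\ \le\ \binom{|W|}{t},
\]
a contradiction.
\end{proof}

Without alternation, the modification can simply be deletion.

\begin{theorem}
\label{thm:poly}
Equivalence is decidable for $\Sum^*\max^*$ and $\Sum^*\min^*$, with constants and arbitrary arities. Inequivalent diagrams with $k\ge1$ variables, $c$ constants and $h$ positive leaf values differ on an interpretation with $O(c+k\log(2h)+k^2\log(2k))$ objects.
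\end{theorem}
\begin{proof}
Here the $\varphi_j$ in (\ref{eq:count}) are existential. Let $I$ be a smallest interpretation with $F(I)\ne0$, and let $n=|I|$. Set aside the objects named by constants, or one arbitrary object if there are no constants, and let $W$ be the rest. For $D\subseteq W$ we have
\[
F(I\setminus D)=\sum_j\sum_{\va\in I^d}\mu_j\,g_{j,\va}(D),
\]
where $g_{j,\va}(D)=1$ iff $D$ avoids both $\va$ and some tuple of witnesses for $\varphi_j(\va)$ in $I$. These functions are $k$-narrow. By minimality Lemma~\ref{lem:narrow} applies, so $n\le c+1+4k(d\log n+\log m+2)$. The bound follows from $d\le k$ and $m=2h$.
\end{proof}

With alternation, deletion is not enough, since removing one object can deprive many others of their witnesses. We instead replace objects by several copies, and use symmetry to discard the copies from the count. The observation that only the fixed points of a cyclic symmetry matter modulo its order is standard in modular counting; see, e.g., \cite{FJ}.

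\begin{theorem}
\label{thm:alt}
Let $F$ be a counting expression with $\varphi_j(\vx)=\exists y\forall z\forall z'\,\psi_j(\vx,y,z,z')$, where the $\psi_j$ are open and may use equality and constants. Assume that no atom of arity three or more contains both $z$ and $z'$. Then one can compute $N$ such that, if $F$ vanishes on all interpretations with at most $N$ objects, it vanishes on all finite interpretations.
\end{theorem}
\begin{proof}
The {\em link} from an object $u$ to a different object $u'$ is the list of truth values of $R(u,u')$ and $R(u',u)$ for all binary predicates $R$. Let $L$ be the number of possible links. A {\em template} $T$ consists of an interpretation $I$, a set $J\subseteq I$ called the {\em core}, and a link $\gamma(u)$ for each $u\notin J$. The core must contain all objects named by constants. We also regard $T$ as an interpretation, with new unary predicates that mark the core and the values of $\gamma$.

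\paragraph{Expanding a template:}
For odd $p\ge5$, form a tournament on $\mathbb Z_p$ by putting $i\to i'$ when $i'-i\in\{1,\ldots,(p-1)/2\}$. The interpretation $T[p]$ replaces each $u\notin J$ by the {\em class} $\{u\}\times\mathbb Z_p$. Each $u\in J$ has the one-element class $\{(u,0)\}$, and we identify every $u\in I$ with $(u,0)$. A predicate holds of a tuple iff it holds of its projection to $I$, with one exception: for $i\to i'$, the link from $(u,i)$ to $(u,i')$ is $\gamma(u)$. Equality is true equality. Rotating any one class is an automorphism of $T[p]$ that fixes the core.

Define the {\em core sum}
\[
\Phi(T)=\sum_j\mu_j\cdot\#\{\va\in J^d:T[5]\models\varphi_j(\va)\}.
\]
We prove three claims.

\medskip\noindent
(C1) One can compute open formulas $\psi_j^*$ such that, for every template, every odd $p\ge5$ and every $\va\in J^d$, we have $T[p]\models\varphi_j(\va)$ iff $T\models\exists y\forall z\forall z'\,\psi_j^*(\va,y,z,z')$.

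\smallskip\noindent
(C2) $F(T[p])\equiv\Phi(T)\pmod p$ for every odd $p\geq5$.

\smallskip\noindent
(C3) One can compute $n_0\ge1$ such that, if $F$ is not identically zero, some template has $\Phi(T)\ne0$ and $|J|\le n_0$.

\paragraph{Proof of C1:}
Consider $e_1,e_2,e_3\in T[p]$ with projections $u_1,u_2,u_3$. Their {\em pattern} records, for each two of them in the same class, whether they are equal and, if not, the direction of the arc between them. The value of $\psi_j(\va,e_1,e_2,e_3)$ is determined by the pattern and the atoms that hold of $\va,u_1,u_2,u_3$ in $T$, including marks and equalities.

The tournament contains the transitive triple $\{0,1,2\}$ and the cyclic triple $\{0,(p-1)/2,p-1\}$. By rotation, every tournament on at most three vertices embeds in it with a prescribed vertex at a prescribed place. Hence, for fixed $e_1,u_2,u_3$, the set of patterns that occur depends only on the equalities among the $u_i$ and on which of them are in the core. In particular it does not depend on $p$ or on the choice of $e_1$ within its class. Let $\psi_j^*$ state that $\psi_j$ holds for each of these patterns.

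\paragraph{Proof of C2:}
Let $\mathbb Z_p$ act on $T[p]$ by rotating all classes outside the core together. Every $d$-tuple outside $J^d$ has an orbit of size $p$, on which each $\varphi_j$ is constant. By C1, the tuples in $J^d$ contribute $\Phi(T)$.

\paragraph{Proof of C3, choosing a link:}
An interpretation with $F(I)\ne0$ is a template with $J=I$ and nonzero core sum. Among all templates with nonzero core sum, choose $T$ with the smallest core. Put $n=|J|$ and $\lambda=n^{1/(L+1)}$, and let $c$ be the number of constants. We may assume that $n\ge2c$ and $\lambda\ge4$, since otherwise $n$ is already bounded.

We first find a set $W\subseteq J$ of unnamed objects, with $|W|\ge\lambda$, and a link $\gamma_0$ such that
\begin{equation}
\label{eq:dense}
\mbox{every subset of $W$ of size at least $|W|/\lambda$ contains a pair with link $\gamma_0$.}
\end{equation}
Start with all unnamed objects of $J$ and try the links one at a time. Whenever (\ref{eq:dense}) fails, replace $W$ by a violating subset and move on to the next link. After $i$ failures, the current set omits $i$ links and has at least $n/(2\lambda^i)$ objects. After $L$ failures it would have at least $\lambda/2\ge2$ objects and omit every link, which is impossible. So the process succeeds after at most $L-1$ failures, with $|W|\ge\lambda^2/2\ge\lambda$.

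For $D\subseteq W$, let $T_D$ be the template obtained by moving $D$ out of the core and assigning the link $\gamma_0$ to its members. Write $H_D=T_D[5]$. If $D'\subseteq D$, then $H_{D'}$ is an induced substructure of $H_D$. For $\va\in J^d$, let $g_{j,\va}(D)=1$ iff $D$ avoids $\va$ and $H_D\models\varphi_j(\va)$. Then
\begin{equation}
\label{eq:core}
\Phi(T_D)=\sum_j\sum_{\va\in J^d}\mu_j\,g_{j,\va}(D).
\end{equation}
By minimality, this is nonzero exactly when $D=\emptyset$.

\paragraph{Proof of C3, narrowness:}
Fix $j$ and $\va$. Call an object $y$ a {\em witness in} $H_D$ if $H_D\models\forall z\forall z'\,\psi_j(\va,y,z,z')$. For each witness $y$ in $H_\emptyset$, put
\[
S_y=\{u\in W: u\mbox{ occurs in }\va,\mbox{ or $y$ is not a witness in }H_{\{u\}}\}.
\]
We claim that $g_{j,\va}(D)=1$ iff $D$ is disjoint from some $S_y$.

Suppose that $g_{j,\va}(D)=1$. Rotations of $H_D$ fix $\va$, so there is a witness $y$ in $H_D$ that belongs to $H_\emptyset$. Universal formulas pass to substructures. Thus $y$ is a witness in $H_\emptyset$ and in $H_{\{u\}}$ for every $u\in D$, and $D\cap S_y=\emptyset$.

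Conversely, suppose that $D\cap S_y=\emptyset$, and take $z,z'\in H_D$. If they lie in the same class, they both belong to $H_\emptyset$ or to a single $H_{\{u\}}$ with $u\in D$. Since $y$ is a witness there, $\psi_j(\va,y,z,z')$ holds. If they lie in different classes, one of them is outside the class of $y$. Rotating its class if necessary moves it into $H_\emptyset$, and fixes $\va$, $y$ and the other one. Both then belong to $H_\emptyset$ or to a single $H_{\{u\}}$ with $u\in D$, and $\psi_j$ holds again. So $y$ is a witness in $H_D$, which proves the claim.

Next we bound $|S_y|$. Let $A$ consist of $y$, the entries of $\va$ and the named objects. Partition $W\setminus A$ by type over $A$ in $H_\emptyset$. There are at most $q$ parts, where $q$ is computable from $d$ and the signature. Let $u$ lie in a part of size at least $|W|/\lambda$. By (\ref{eq:dense}), this part contains distinct objects $v,v'$ such that the link from $v$ to $v'$ is $\gamma_0$. We show that $u\notin S_y$.

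Take $z,z'\in H_{\{u\}}$. Unless they are distinct members of the class of $u$, a rotation of that class moves both into $H_\emptyset$ and fixes $A$, so $\psi_j(\va,y,z,z')$ holds. Suppose then that they are distinct members of that class, with $z\to z'$. Compare $(z,z')$ with $(v,v')$. All four objects have the same type over $A$, so the two pairs agree on every atom of $\psi_j$ that contains at most one of the two universal variables. By assumption, an atom that contains both is an equality or a binary atom. The pairs agree on these too, since each consists of distinct objects with link $\gamma_0$. As $\psi_j(\va,y,v,v')$ holds in $H_\emptyset$, so does $\psi_j(\va,y,z,z')$ in $H_{\{u\}}$. If $z'\to z$, use $(v',v)$ instead.

Therefore $S_y$ contains only entries of $\va$, possibly $y$, and members of small parts. Since $|W|\ge\lambda$,
\[
|S_y|\ \le\ d+1+q\,|W|/\lambda\ \le\ (d+1+q)\,|W|/\lambda.
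\]
Apply Lemma~\ref{lem:narrow} to the $mn^d$ functions in (\ref{eq:core}) and cancel $|W|$. This gives
\[
n^{1/(L+1)}\ <\ 4(d+1+q)(d\log n+\log m+2).
\]
The inequality fails for all $n$ above a computable bound, which proves C3.

\paragraph{Obtaining a small counterexample:}
Suppose that $F$ is not identically zero, and take $T$ from C3. Write a sentence that existentially quantifies $|J|$ distinct objects and states the following:
\begin{itemize}
\item these objects are exactly the core, and the constants name objects in the core;
\item every other object carries exactly one link mark;
\item for each $j$ and each $d$-tuple of these objects, $\exists y\forall z\forall z'\,\psi_j^*$ has the truth value that it has at the corresponding tuple in $T$.
\end{itemize}
Each conjunct is universal in one variable or has prefix $\exists\forall\forall$ or $\forall\exists\exists$, so Lemma~\ref{lem:small} applies. We can list all sentences of this form with $|J|\le n_0$. Let $n_1$ be the largest bound that the lemma gives for them. Since $T$ satisfies its sentence, so does a template $T'$ with at most $n_1$ objects. By C1, $\Phi(T')=\Phi(T)\neq0$.

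Let $p\ge5$ be the least odd number above $n_0^d\sum_j|\mu_j|$. Then $0<|\Phi(T')|<p$, and C2 gives $F(T'[p])\ne0$. We can take $N=p\,n_1$.
\end{proof}

\begin{theorem}
\label{thm:equiv}
For lists over $\min,\max,\Sum$, and signatures with constants and predicates of arity at most two, Equivalence is decidable iff the list belongs to
\[
\textstyle\Sum^*\max^*,\qquad\Sum^*\min^*,\qquad\Sum^*\max\min^{\le2}\qquad\mbox{or}\qquad\Sum^*\min\max^{\le2}.
\]
Decidability extends to arbitrary arities, provided that for $\Sum^*\max\min\min$ and $\Sum^*\min\max\max$ no atom of arity three or more contains both of the last two variables.
\end{theorem}
\begin{proof}
Decidability follows from (\ref{eq:count}) and Theorems~\ref{thm:poly} and~\ref{thm:alt}. When the prefix is $\exists\forall$, add an unused variable $z'$. The assumption on atoms then holds for every arity. Every other list without product lies outside (E1)--(E5), so by Theorem~\ref{thm:edge} even Edge Removal is undecidable for it.
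\end{proof}

In the language of logic the classification reads as follows.

\begin{corollary}
Fix a quantifier prefix $Q$. Consider pairs of prenex formulas with prefix $Q$ and the same free variables, over equality, constants and predicates of arity at most two. Whether the two formulas have equally many satisfying tuples in every finite structure is decidable iff $Q$ belongs to $\exists^*$, $\forall^*$, $\exists\forall^{\le2}$ or $\forall\exists^{\le2}$.
\end{corollary}
\begin{proof}
For decidability, sum over the free variables and apply Theorem~\ref{thm:equiv}. The list of $\min$ and $\max$ operators corresponding to any other prefix contains a list from Theorem~\ref{thm:logic}. The expressions in that reduction have values in $\{0,1\}$, so after adding unused variables they are sentences with prefix $Q$.
\end{proof}

\section{Discussion}
\label{sec:disc}

The bound on model size in \cite{HK} can be dropped for considerably more than FODDs. Without product, and for arity at most two, leading sums never affect decidability, whereas a single sum below a $\max$ or $\min$ destroys it. With product, Edge Removal is no longer symmetric in $\max$ and $\min$. A removed edge makes a product zero, which a minimum always notices and a maximum may ignore.

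Two cases of Equivalence are not settled here. The first is $\Sum^d\max\min\min$ with $d\geq1$, and its dual, when an atom of arity three or more contains both of the last two variables. (For $d=0$, Lemma~\ref{lem:small} suffices.) The relation between two copies of an object can then depend on all the other objects. There are unboundedly many links, and the argument for (\ref{eq:dense}) fails. The second case concerns product. The padding in Lemma~\ref{lem:pad} applies equally to the pair of expressions in Corollary~\ref{cor:sep}, so Equivalence is undecidable for every list containing $\min\Prod$. Together with Theorem~\ref{thm:edge}, this leaves the families $\Sum^*\Prod^+\min^*$ and $\Sum^*\Prod\Sum^*\max^{\le2}$, which we have not classified.

We have also not determined the complexity of the decidable cases. Theorem~\ref{thm:poly} reduces its lists in polynomial time to the bounded problem with $N$ in unary. The bound in Theorem~\ref{thm:alt} is far too large for practical use, and we do not know how much it can be lowered. Finally, our reductions use equality and a growing number of unary predicates, so the tables could be different without equality or over a fixed signature.

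\end{document}
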